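# Sparse Image Reconstruction in an Arbitrary Basis from Double Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract—** Double random projection records an $m\times n$ image through $k_1$ combinations of its rows and $k_2$ combinations of its columns, and is normally decoded to a low-rank matrix. We ask how far the same data can be taken by a decoder that uses sparsity. Fix any orthonormal basis, let the masks have i.i.d. nonconstant sub-Gaussian entries of any mean, and let $k_1,k_2\ge C\log(mn)$. We prove that, with high probability, $\ell_1$ minimization stably recovers all images with at most $c\,k_1k_2/\log^2(mn)$ nonzero coefficients. Conversely, for $n\times n$ images with $k_1,k_2\le n^{1-\varepsilon}$, in the pixel, cosine and wavelet bases, no masks and no decoder give the same uniform error bound at a sparsity of larger order. For an image of a diagonal edge and $C\log n\le k_1=k_2=k\le n/4$, the mean squared error is $O(k^{-2}\log^4n)$, while that of every matrix of rank at most $2k$ is $\Omega(k^{-1})$.

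**Index Terms—** random projection, compressive sensing, wavelets, null space property, Gelfand widths, lower bounds.

## I. INTRODUCTION

Double random projection (DRP), proposed for imaging by Zhang and Plemmons [1], observes an image $A\in\mathbb R^{m\times n}$ through
$$B_1=P_1^TA,\qquad B_2=AP_2, \tag{1}$$
where the masks $P_1\in\mathbb R^{m\times k_1}$ and $P_2\in\mathbb R^{n\times k_2}$ are random. The entries may have a nonzero mean, as those of an optical mask do. The decoder in [1] returns a low-rank matrix, as do the related methods in numerical linear algebra [2], [3], [4].

Zhang and Plemmons observe that their reconstruction can never improve on the truncated singular-value decomposition (TSVD), whereas wavelet-based compressive sensing sometimes does. Those wavelet methods use different measurements. This leaves open how much of the limitation belongs to the decoder and how much to the data (1).

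To make the question precise, write
$$A=\Psi x=\sum_{i=1}^Nx_i\Psi_i, \tag{2}$$
where the $N=mn$ matrices $\Psi_i$ form an orthonormal basis, and suppose that $x$ is nearly $s$-sparse. Unstructured random measurements are universal. In any fixed basis, $O(s\log N)$ of them recover all such images [5], and a corresponding bound holds for the convex hull of any $N$ points [6]. For the single projection $B_1$, Eftekhari, Yap, Rozell and Wakin [7] proved the restricted isometry property (RIP) for centered masks when
$$k_1\ge C\,s\,\max_i\|\Psi_i\|_2^2\,\log^2s\,\log^2N. \tag{3}$$
Pixels, cosines and the usual two-dimensional wavelets have rank one, so for them (3) gives a sparsity that is at best linear in $k_1$.

More is known in special settings. In the pixel basis, Dasarathy et al. [8] recover a matrix from $P_1^TAP_2$ if its nonzero entries are spread over the rows and columns. Bennett et al. [9] recover any $t^2$-sparse matrix by decoding $t$-sparse columns and then $t$-sparse rows, and Musco and Ramesh [10] treat a known sparsity pattern. For a basis that is a product of two one-dimensional bases, the null space of (1) can be handled by tensorization, as in Indyk and Szarek [11]. All of these arguments use the rows and columns of the coefficient array. For a general finite family $\mathcal F$, Amsel et al. [12] approximate one fixed matrix from $\tilde O(\sqrt{\log|\mathcal F|})$ matrix-vector products. Their products are chosen adaptively, and their decoder runs through the family. We know of no earlier uniform guarantee for (1) that holds in every basis for $s$ beyond order $k_1+k_2$.

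We show that DRP is universal at the sparsity
$$s\asymp\frac{k_1k_2}{\log^2N}. \tag{4}$$
Provided that $k_1,k_2\ge C\log N$, one draw of sub-Gaussian masks and one convex program serve all images of this sparsity in any basis fixed in advance. We also prove a lower bound for arbitrary masks and decoders. It shows that (4), with both logarithms, is the limit of uniform stable recovery in the standard imaging bases when $m=n$ and $k_1,k_2\le n^{1-\varepsilon}$. The lower bound is short, and the main work is to show that no basis is worse.

Sec. II gives the algorithm, the error bounds and the lower bound. Sec. III works out two examples, and Sec. IV discusses what remains open. The main inequality is proved in the appendices.

## II. METHOD

### A. Reconstruction Algorithm

Let all entries of $P_1$ and $P_2$ be independent copies of a sub-Gaussian random variable $\xi$ with variance $\nu^2>0$. Gaussian masks, 0/1 Bernoulli masks and masks uniform on $[0,1]$ are all included. Positive constants $C,c$ may change from line to line and depend only on the law of $\xi$. We put
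$$k=\min(k_1,k_2),\qquad L=\log(2N).$$
The vector $x_{[s]}$ keeps the $s$ entries of $x$ of largest magnitude and sets the others to zero.

The mean of the masks is removed by subtracting measurements in pairs. For $a=1,2$, let $\ell_a=\lfloor k_a/2\rfloor$, let $p_{a,j}$ be the $j$th column of $P_a$, and let $\Phi_a$ have the rows
$$\frac{(p_{a,2j-1}-p_{a,2j})^T}{\nu\sqrt{2\ell_a}},\qquad j=1,\dots,\ell_a. \tag{5}$$
Then $\sqrt{\ell_a}\,\Phi_a$ has i.i.d. centered sub-Gaussian entries of variance one. Define
$$\mathcal S(X)=\big(\Phi_1X,\ X\Phi_2^T,\ \Phi_1X\Phi_2^T\big), \tag{6}$$
and let $\|\mathcal S(X)\|$ be the Euclidean norm of all its entries. The triple $\mathcal S(A)$ can be computed from (1).

**Algorithm 1: Sparse reconstruction from a double projection**

**Input:** $B_1,B_2$, the masks, the basis and a sparsity $s$.

**Output:** $\hat A=\Psi\hat x$.

1. Apply the differences (5) to the rows of $B_1$ and the columns of $B_2$, obtaining $b_1$ and $b_2$. Set $b=(b_1,b_2,\Phi_1b_2)$.
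2. Let $\hat x$ be any solution of
$$\min_z\ \|z\|_1+\gamma\sqrt s\,\|b-\mathcal S(\Psi z)\|, \tag{7}$$
where $\gamma=4C_0$ and $C_0$ is the constant in Theorem 1.

Program (7) is a square-root lasso [13]. With exact data one can instead use basis pursuit, which has no parameters:
$$\min_z\ \|z\|_1\quad\text{subject to}\quad P_1^T(\Psi z)=B_1,\quad(\Psi z)P_2=B_2. \tag{8}$$

### B. Approximation Error

Our main inequality does not require the $\Psi_i$ to be orthogonal, and it does not involve $m$ or $n$.

**Theorem 1.** *There is a constant $C_0$ with the following property. Let $\Psi_1,\dots,\Psi_N\in\mathbb R^{m\times n}$ be fixed, with $\|\Psi_i\|_F\le1$, and suppose that $C_0L\le k\le N$. With probability at least $1-Ce^{-ck}$, every $x\in\mathbb R^N$ satisfies*
$$\|\Psi x\|_F\le C_0\|\mathcal S(\Psi x)\|+\frac{C_0L}{\sqrt{k_1k_2}}\,\|x\|_1. \tag{9}$$

**Remark 1.** The images invisible to (1) form the space $\ker P_1^T\otimes\ker P_2^T$. By (9), this space cuts the convex hull of the $\pm\Psi_i$ in a set of radius $O(L/\sqrt{k_1k_2})$. Carl and Pajor [6] obtain radius $O(\sqrt{L/k_a})$ with a single subspace of codimension $k_a$. The two factors therefore multiply, even when the $\Psi_i$ have no product structure.

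**Remark 2.** In the pixel basis the statement about the null space is elementary (compare [11]). If $\|y\|_2\le\delta_a\|y\|_1$ on $\ker P_a^T$, then an invisible image $X$ satisfies
$$\|X\|_F\le\delta_1\Big(\sum_j\|X_{\cdot j}\|_1^2\Big)^{1/2}\le\delta_1\sum_i\|X_{i\cdot}\|_2\le\delta_1\delta_2\sum_{i,j}|X_{ij}|.$$
This argument extends to product bases, but the pyramid wavelet basis is already not of that form.

A direct union bound cannot prove Theorem 1. Gaussian masks shrink a fixed rank-one image by a constant factor with probability $e^{-O(k_1+k_2)}$, and the number of supports of size (4) is typically far larger than the reciprocal. We instead bound the singular values of $\Psi x$ one at a time. A mask fails in $j$ directions at once with probability $e^{-cjk_a}$, so the $j$th singular value can be studied through a random sample of about $jk_a/L$ of the $\Psi_i$. The smaller mask is used to reduce the variance of this sample, and the larger mask then tests it.

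The sampling is Maurey's empirical method [14], used to transfer a lower bound as in [15], [16]. The variance reduction uses a regularized form of the oblique projector of [1]. A doubly projected term like the third component of (6) also plays a central role in [12].

**Theorem 2.** *Fix an orthonormal basis of $\mathbb R^{m\times n}$. Suppose that $k_1\le m$, $k_2\le n$, $k\ge C_0L$ and $1\le s\le c\,k_1k_2/L^2$.*

*(a) With probability at least $1-Ce^{-ck}$, for all images $A=\Psi x$ simultaneously, both (7) and (8) applied to exact data give*
$$\|A-\hat A\|_F\le\frac{\|x-x_{[s]}\|_1}{\sqrt s}. \tag{10}$$
*In particular, every $s$-sparse image is recovered exactly.*

*(b) Let $A=\Psi x$, $Z_1$ and $Z_2$ be fixed, and let the data be $P_1^TA+Z_1$ and $AP_2+Z_2$. With probability at least $1-Ce^{-ck}$, program (7) gives*
$$\|A-\hat A\|_F\le C\Big(\|x-x_{[s]}\|_2+\frac{\|Z_1\|_F}{\sqrt{k_1}}+\frac{\|Z_2\|_F}{\sqrt{k_2}}\Big). \tag{11}$$

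*Proof.* We follow the standard null space argument [17, Ch. 4]. Take $c$ small enough that the coefficient of $\|x\|_1$ in (9) is at most $1/(4\sqrt s)$. Let $z$ be any vector and put $h=\hat x-z$. The triangle inequality, applied on the $s$ largest coordinates of $z$ and on their complement, gives
$$\|h\|_1\le2\sqrt s\,\|h\|_2+2\|z-z_{[s]}\|_1+\|\hat x\|_1-\|z\|_1.$$
Inserting this in (9) yields
$$\tfrac12\|h\|_2\le C_0\|\mathcal S(\Psi h)\|+\frac{\|z-z_{[s]}\|_1}{2\sqrt s}+\frac{\|\hat x\|_1-\|z\|_1}{4\sqrt s}. \tag{12}$$
For (8), take $z=x$. The first term on the right vanishes and the last is nonpositive, which proves (10).

For (7), write $\rho(z)=\|b-\mathcal S(\Psi z)\|$. The first term is at most $C_0(\rho(z)+\rho(\hat x))$. By optimality, the last is at most $C_0(\rho(z)-\rho(\hat x))$. Hence
$$\|\hat x-z\|_2\le4C_0\,\rho(z)+\|z-z_{[s]}\|_1/\sqrt s,$$
and $z=x$ again gives (10).

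For (b), take $z=x_{[s]}$ and $R=A-\Psi z$. Let $Z_a'$ be the noise after Step 1, so that $\|Z_a'\|_F\le\|Z_a\|_F/(\nu\sqrt{\ell_a})$. Then
$$b-\mathcal S(\Psi z)=\big(\Phi_1R+Z_1',\ R\Phi_2^T+Z_2',\ \Phi_1(R\Phi_2^T+Z_2')\big).$$
Apply the first inequality of Lemma 1(c) in Appendix A to $R$, to $R^T$ and, conditionally on $\Phi_2$, to $R\Phi_2^T+Z_2'$. This bounds $\rho(z)$ by the right side of (11). ∎

### C. A Lower Bound for Arbitrary Masks and Decoders

**Definition 1.** An orthonormal basis has a *separable block* of size $m'\times n'$ if it contains all the matrices $u_iv_j^T$ formed from orthonormal systems $u_1,\dots,u_{m'}$ and $v_1,\dots,v_{n'}$.

The pixel and cosine bases are blocks of size $m\times n$. In the usual two-dimensional orthonormal wavelet basis, the finest diagonal subband is a block of size $m/2\times n/2$. For $1\le j<d$, put
$$\omega(d,j)=\min\{1,\ \log(ed/j)/j\}.$$
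We use the following known bound on Gelfand widths.

**Theorem 3** (Foucart, Pajor, Rauhut and Ullrich [18, Thm. 1.1]). *Let $0<p\le1$ and $p<r\le2$. Every subspace of $\mathbb R^d$ of codimension at most $j<d$ contains a vector $y$ with $\|y\|_p=1$ and $\|y\|_r\ge c_{p,r}\,\omega(d,j)^{1/p-1/r}$.*

We also need the elementary inequality
$$\|x-x_{[s]}\|_1\le s^{1-1/p}\|x\|_p,\qquad0<p\le1. \tag{13}$$

**Theorem 4.** *Suppose that the basis has a separable block of size $m'\times n'$, with $k_1<m'$ and $k_2<n'$. Put $\omega=\omega(m',k_1)\,\omega(n',k_2)$. For any matrices $P_1,P_2$ in (1), the following hold with absolute constants $C$.*

*(a) For $0<p\le1$, every decoder has error at least $c_p\,\omega^{1/p-1/2}$ on some image $\Psi x$ with $\|x\|_p=1$.*

*(b) If a decoder satisfies (10) for all images, with the right side multiplied by $\Gamma$, then $s\le C\Gamma^2/\omega$.*

*(c) If basis pursuit recovers all $s$-sparse images, then $s\le C/\omega$.*

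*Proof.* Let $U$ and $V$ have the columns $u_i$ and $v_j$. Choose $y\in\ker(P_1^TU)$ and $y'\in\ker(P_2^TV)$ by Theorem 3, and let $X=(Uy)(Vy')^T=\Psi x$. Both projections of $X$ vanish. The nonzero coefficients of $X$ are the products $y_iy_j'$, so
$$\|x\|_p=1,\qquad\|x\|_r\ge c_{p,r}^2\,\omega^{1/p-1/r}.$$

Take $r=2$. Since $X$ and $-X$ give the same data, the decoder has error at least $\|x\|_2$ on one of them. This proves (a), and its case $p=1$ gives $c\sqrt\omega\le\Gamma/\sqrt s$, which is (b).

For (c), take $p=1/2$ and $r=1$. The vectors $x_{[s]}$ and $x_{[s]}-x$ give the same data. If basis pursuit recovers the first, then $\|x_{[s]}\|_1\le\|x-x_{[s]}\|_1$. By (13), $c\,\omega\le\|x\|_1\le2/s$. ∎

**Corollary 1.** *Let $0<\varepsilon<1$, $m=n\ge n_0(\varepsilon)$ and $C\log n\le k_1,k_2\le n^{1-\varepsilon}$. Suppose that the basis has a separable block of size at least $n/2\times n/2$. Then the largest $s$ for which some masks and some decoder achieve (10) for all images is of order $k_1k_2/\log^2n$. Moreover, for $0<p\le1$,*
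$$\inf_{P_1,P_2,\ \mathrm{decoder}}\ \sup_{\|x\|_p\le1}\|\Psi x-\hat A\|_F\ \asymp\ \Big(\frac{\log^2n}{k_1k_2}\Big)^{1/p-1/2}.$$
*The implied constants depend only on $\varepsilon$ and $p$. The random masks of Sec. II-A with basis pursuit attain both orders, up to constants depending on the law of $\xi$.*

*Proof.* In this range $\omega\ge\varepsilon^2\log^2n/(k_1k_2)$. Combine Theorem 4 with Theorem 2(a) and (13). ∎

**Remark 3.** Both projections are needed to obtain a product. If only $B_1$, or only $P_1^TAP_2$, is observed, we may take $y'$ to be a coordinate vector in the proof of Theorem 4. The conclusions then hold with $\omega=\omega(m',k_1)$, and the sparsity is $O(k_1)$.

## III. EXAMPLES

### A. Example I: A Diagonal Edge

Let $n$ be a power of two, and let $A$ be the $n\times n$ image with $A_{ij}=1$ for $i\ge j$ and $A_{ij}=0$ otherwise.

**Proposition 1.** *Let $C\log n\le k_1=k_2=k\le n/4$. Every matrix $A'$ of rank at most $2k$ satisfies the first inequality below. With probability at least $1-Ce^{-ck}$, basis pursuit in the Haar basis satisfies the second:*
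$$\frac{\|A-A'\|_F^2}{n^2}\ge\frac1{8\pi^2k},\qquad\frac{\|A-\hat A\|_F^2}{n^2}\le\frac{C\log^4n}{k^2}.$$

*Proof.* The inverse of $A$ is the first-difference matrix, whose singular values are $2\sin\frac{(2j-1)\pi}{4n+2}$, $j=1,\dots,n$. Hence $\sigma_j(A)\ge n/(\pi j)$. Summing the squares over $2k<j\le4k$ gives the first inequality.

A Haar wavelet on a dyadic square of side $w$ has entries $\pm1/w$, so its coefficient is at most $w$ in magnitude. The image is constant on all but $n/w$ of these squares, and each square carries three wavelets. The coefficient of the constant basis image is at most $n$. Thus $\|x\|_1\le n+3n\log_2n$, and (10) with $s\asymp k^2/\log^2n$ gives the second inequality. ∎

The first inequality covers the TSVD of rank $2k$ and every decoder of the form $B_2F+F'B_1$, including that of [1]. Their peak signal-to-noise ratio is at most $10\log_{10}k+19$ dB. Basis pursuit on the same measurements reaches $20\log_{10}k-O(\log\log n)$ dB.

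### B. Example II: An Image on One Row and One Column

Theorem 1 is not a consequence of an RIP for $\mathcal S$. Take the pixel basis with $m=n$ and $\ell_1=\ell_2=\ell$. On $s\le n$ fixed pixels of one column, $\Phi_1$ acts as a matrix with $\ell$ rows and squared Frobenius norm about $s$. It therefore stretches some $s$-sparse image by a factor of order $\sqrt{s/\ell}$, while $\mathcal S$ stretches a single pixel by about $\sqrt3$.

Nor can the third component of (6) be omitted from (9), although it is a function of either of the other two. Let $\Pi_a$ be the orthogonal projector onto the row space of $\Phi_a$, and put
$$u=-\Pi_1e_1,\qquad v=-\Pi_2e_1,\qquad X=e_1e_1^T+ue_1^T+e_1v^T.$$
The columns of $\Phi_a$ are exchangeable, so $\mathbb E\|u\|_2^2$ and $\mathbb E\|v\|_2^2$ are at most $\ell/n$. Also $\mathbb E\|\Phi_ae_1\|_2^2=1$. By Markov's inequality, with probability at least $1/2$ all four squared norms are at most eight times these values.

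Since $\Phi_1X=\Phi_1e_1v^T$ and $X\Phi_2^T=u(\Phi_2e_1)^T$, we then have
$$\|\Phi_1X\|_F,\ \|X\Phi_2^T\|_F\le8\sqrt{\ell/n},\qquad\sum_{i,j}|X_{ij}|\le1+2\sqrt{8\ell},\qquad\|X\|_F\ge1-2\sqrt{8\ell/n}.$$
When $\log^2n\ll\ell\ll n$, the right side of (9) without the third component tends to zero, and the left side does not.

## IV. CONCLUSIONS

The TSVD limit on DRP comes from low-rank decoding. With sub-Gaussian masks of any mean and $k_1,k_2\ge C\log N$, the same two projections stably determine all images with $c\,k_1k_2/\log^2N$ nonzero coefficients in any fixed orthonormal basis. The data have a limit of their own. In the standard bases, for square images and $k_1,k_2\le n^{1-\varepsilon}$, this order cannot be improved. For $k_1=k_2=k$ it falls short of the same number of unstructured measurements by a factor of about $n/k$, up to logarithms.

The improvement has a computational cost, since a convex program replaces the two direct steps of [1], and we have not optimized the constants. The lower bound concerns the worst image for given masks, and images with well-spread coefficients may be easier. When $k_1$ and $k_2$ are fixed fractions of $n$, our bounds on the sparsity differ by a factor $\log^2n$. We do not know whether that gap can be closed in every basis. We also do not know whether the three mode-wise projections of a hyperspectral cube give a corresponding law with $k_1k_2k_3$.

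## REFERENCES

[1] Q. Zhang and R. J. Plemmons, "Image reconstruction from double random projection," *IEEE Trans. Image Process.*, vol. 23, 2014.

[2] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," in *Proc. STOC*, 2009.

[3] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[4] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.

[5] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

[7] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

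[8] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544, 2013.

[9] H. Bennett, K. Gajulapalli, A. Golovnev, and E. Warton, "Output-sparse matrix multiplication using compressed sensing," arXiv:2508.10250, 2025.

[10] C. Musco and I. Ramesh, "Nearly instance optimal sparse matrix approximation from matrix-vector products," arXiv:2606.12179, 2026.

[11] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction," arXiv:1001.0041, 2010.

[12] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson, "Query efficient structured matrix learning," arXiv:2507.19290, 2025.

[13] A. Belloni, V. Chernozhukov, and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, 2011.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

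[15] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

[16] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[18] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

## APPENDIX A
## ONE MASK APPLIED TO ONE MATRIX

Singular values $\sigma_j$ are listed in decreasing order and are zero beyond the rank. Let $[Z]_q$ be a TSVD of $Z$ of rank at most $q$, and let $\tau_q(Z)=\|Z-[Z]_q\|_F$. By the Eckart–Young theorem,
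$$\tau_q(Z)\le\tau_q(Z')+\|Z-Z'\|_F,\qquad\tau_q(Z)\le\|Z\Pi\|_F, \tag{14}$$
for every $Z'$ and every orthogonal projector $\Pi$ whose kernel has dimension at most $q$.

Let $\Phi$ be $\Phi_1$ or $\Phi_2$, with $\ell$ rows, and let $g$ list the entries of $\sqrt\ell\,\Phi$. By [19, Thms. 1.1 and 2.1], for a fixed matrix $G$, square in the first inequality, and for $u>0$,
$$\Pr\{|g^TGg-\operatorname{tr}G|>u\}\le2\exp\Big(-c\min\Big\{\frac{u^2}{\|G\|_F^2},\frac u{\|G\|_2}\Big\}\Big),$$
$$\Pr\{\|Gg\|_2>\|G\|_F+u\}\le2\exp(-cu^2/\|G\|_2^2). \tag{15}$$
Suppose that $Z$ is square, $\|Z\|_2\le1$ and $\|Z\|_F^2\le\theta$. Taking $G=\ell^{-1}I_\ell\otimes Z$ in the first inequality gives
$$\Pr\{|\operatorname{tr}(\Phi Z\Phi^T)-\operatorname{tr}Z|>\theta/4\}\le2e^{-c\theta\ell}. \tag{16}$$
We also use that the unit ball of a $D$-dimensional normed space contains an $\eta$-net of at most $(1+2/\eta)^D$ points.

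**Lemma 1.** *There is $c_1>0$ such that, for every fixed matrix $Y$ and integer $q\ge0$, the following hold with probability at least $1-8e^{-c_1(q+1)\ell}$.*

*(a) $\tau_q(Y)^2\le2\|\Phi Y\|_F^2$.*

*(b) For all matrices $W$,*
$$\tau_q(YW)^2\le C\|\Phi YW\|_F^2+C\ell^{-1}\|Y\|_F^2\|W\|_F^2.$$

*(c) If $q=0$, then also $\|\Phi Y\|_F^2\le2\|Y\|_F^2$ and, for all $W$,*
$$\|\Phi YW\|_F^2\le C\|YW\|_F^2+C\ell^{-1}\|Y\|_F^2\|W\|_F^2.$$

*Proof.* Assume $Y\ne0$, and let $\sigma_i$ and $u_i$ be its singular values and left singular vectors. Part (a) is trivial if $\sigma_{q+1}=0$. Otherwise put
$$Z=\sum_i\min\{1,\sigma_i^2/\sigma_{q+1}^2\}\,u_iu_i^T,\qquad\theta=\operatorname{tr}Z\ge q+1.$$
Then $YY^T\succeq\sigma_{q+1}^2Z$, and (16) gives $\|\Phi Y\|_F^2\ge\frac34\theta\sigma_{q+1}^2\ge\frac34\tau_q(Y)^2$. The first inequality in (c) is (16) with $Z=YY^T/\|Y\|_F^2$ and $\theta=1$.

For the remaining claims, let $j=\lfloor q/2\rfloor+1$ and $d=\min\{\lfloor c_0\ell\rfloor,\operatorname{rank}Y\}$, where $c_0$ is a small constant. Put $U=[u_1,\dots,u_d]$, $Y'=UU^TY$ and $Y''=Y-Y'$. Then
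$$\|Y''\|_2^2\le\|Y\|_F^2/(c_0\ell). \tag{17}$$

Consider first $H=U^T\Phi^T\Phi U-I_d$. We have
$$j\,\sigma_j(H)\le\max_{F,F'}\operatorname{tr}(F^THF'),$$
where $F,F'$ range over the spectral-norm unit ball of $\mathbb R^{d\times j}$. The maximum is at most twice the maximum over pairs from a $1/4$-net, and there are at most $81^{dj}$ such pairs. Apply (16) to each pair with $Z=UF'F^TU^T$ and $\theta=j$. If $c_0$ is small enough, we obtain
$$\sigma_j(H)\le1/2 \tag{18}$$
with probability at least $1-2e^{-cj\ell}$.

Next, we have
$$\sqrt j\,\sigma_j(\Phi Y'')\le\max_F\|F^T\Phi Y''\|_F,$$
where $F$ ranges over the spectral-norm unit ball of $\mathbb R^{\ell\times j}$. This maximum is at most twice the maximum over a $1/2$-net of at most $5^{j\ell}$ points. For fixed $F$, the linear map $g\mapsto F^T\Phi Y''$ has Frobenius norm at most $\sqrt{j/\ell}\,\|Y\|_F$. By (17), its spectral norm is at most $\|Y\|_F/(\sqrt{c_0}\,\ell)$. By (15), the value at $F$ exceeds $C\sqrt{j/\ell}\,\|Y\|_F$ with probability at most $2e^{-3j\ell}$. Hence
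$$\sigma_j(\Phi Y'')\le C\ell^{-1/2}\|Y\|_F \tag{19}$$
with probability at least $1-2e^{-j\ell}$.

By (18) and (19), there is a subspace $\mathcal L$ of codimension at most $2(j-1)\le q$ on which
$$\tfrac12\|Y'w\|_2^2\le\|\Phi Y'w\|_2^2\le\tfrac32\|Y'w\|_2^2,\qquad\|\Phi Y''w\|_2\le C\ell^{-1/2}\|Y\|_F\|w\|_2.$$
Together with (17), this shows that for $w\in\mathcal L$ each of $\|Yw\|_2$ and $\|\Phi Yw\|_2$ is at most $C$ times the other plus $C\ell^{-1/2}\|Y\|_F\|w\|_2$.

Given $W$, let $\Pi$ be the orthogonal projector onto $\{z:Wz\in\mathcal L\}$. Apply the comparison to the columns of $W\Pi$ and use (14) to get (b). If $q=0$, then $\mathcal L$ is the whole space, which gives the rest of (c). Since $j\ge(q+1)/2$, the probability is as stated. ∎

## APPENDIX B
## PROOF OF THEOREM 1

By transposition we may assume that $\ell_1\ge\ell_2$. Enlarge the list of the $\Psi_i$ to $2N$ matrices by including their negatives. By homogeneity, it suffices to show that
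$$\|X\|_F^2\le C\|\mathcal S(X)\|^2+\frac{CL^2}{\ell_1\ell_2} \tag{20}$$
for every $X=\sum_i\mu_i\Psi_i$, where $\mu$ is a probability vector.

### A. The Event

Put
$$D_i=[\,\Psi_i,\ \Psi_i\Phi_2^T\,],\qquad t_a(q)=\Big\lfloor\frac{c_1(q+1)\ell_a}{2L}\Big\rfloor.$$
Since $k\ge C_0L$ with $C_0$ large, we have $t_a(q)\ge1$ and
$$\frac1{t_a(q)}\le\frac{CL}{(q+1)\ell_a},\qquad(2N)^{t_a(q)}\le e^{c_1(q+1)\ell_a/2}. \tag{21}$$
We require the conclusions of Lemma 1 in the following cases.

1. For $\Phi_2$: with $q=0$ for each $\Psi_i^T$, and with every $q\ge0$ for each matrix $t^{-1/2}[\Psi_{i_1}^T,\dots,\Psi_{i_t}^T]$, where $t=t_2(q)$.
2. For $\Phi_1$: with $q=0$ for each $D_i$, and with every $q\ge0$ for each matrix $t^{-1}(D_{i_1}+\dots+D_{i_t})$, where $t=t_1(q)$.

In the second case we condition on $\Phi_2$, which is independent of $\Phi_1$. By (21) and a union bound summed over $q$, all these conclusions hold with probability at least $1-Ce^{-ck}$. In particular,
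$$\|\Phi_2\Psi_i^T\|_F^2\le2,\qquad\|D_i\|_F^2\le3,\qquad\|\Phi_1D_i\|_F^2\le6. \tag{22}$$

Fix masks in this event and an arbitrary $\mu$, and discard the indices with $\mu_i=0$. From now on, expectations refer only to indices $i_1,\dots,i_t$ drawn independently from $\mu$.

### B. The Smaller Mask

Define
$$\lambda_q=\frac1{\ell_2}\Big(1+\frac L{q+1}\Big).$$

**Lemma 2.** *For each $q\ge0$ there are a subspace $\mathcal V\subset\mathbb R^n$ of codimension at most $2q$ and a matrix $J\in\mathbb R^{\ell_2\times n}$ such that, for all $v\in\mathcal V$,*
$$\|Jv\|_2^2+\lambda_q^{-1}\sum_i\mu_i\|\Psi_i(v-\Phi_2^TJv)\|_2^2\le C\|v\|_2^2. \tag{23}$$

*Proof.* Let $M$ be the block row with blocks $\sqrt{\mu_i}\,\Psi_i^T$, and let $W$ be any block column with conforming blocks $W_i$. Draw $t=t_2(q)$ indices. Put $Y=t^{-1/2}[\Psi_{i_1}^T,\dots,\Psi_{i_t}^T]$, and let $\hat W$ be the block column with blocks $(t\mu_{i_h})^{-1/2}W_{i_h}$.

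Then $\|Y\|_F\le1$ and $\mathbb E\|\hat W\|_F^2=\|W\|_F^2$. The product $Y\hat W$ is an average of $t$ independent matrices with mean $MW$, so (22) gives
$$\mathbb E\|Y\hat W-MW\|_F^2\le\frac{\|W\|_F^2}t,\qquad\mathbb E\|\Phi_2Y\hat W\|_F^2\le\|\Phi_2MW\|_F^2+\frac{2\|W\|_F^2}t.$$
Apply Lemma 1(b) to $Y$ and $\hat W$, use (14), and take expectations. By (21), $1/t+1/\ell_2\le C\lambda_q$, and therefore
$$\tau_q(MW)^2\le C\operatorname{tr}(W^TKW),\qquad K=M^T\Phi_2^T\Phi_2M+\lambda_qI. \tag{24}$$

If $\sigma_{2q+1}(MK^{-1/2})>0$, use (24) with $W=K^{-1/2}R$, where $R$ holds the leading $2q+1$ right singular vectors of $MK^{-1/2}$. This gives
$$(q+1)\,\sigma_{2q+1}(MK^{-1/2})^2\le C(2q+1).$$
In either case, $\|K^{-1/2}M^Tv\|_2^2\le C\|v\|_2^2$ on a subspace $\mathcal V$ of codimension at most $2q$.

Set $J=\Phi_2MK^{-1}M^T$. For $v\in\mathcal V$, put $z=K^{-1}M^Tv$. Then $Jv=\Phi_2Mz$ and
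$$M^T(v-\Phi_2^TJv)=Kz-M^T\Phi_2^T\Phi_2Mz=\lambda_qz.$$
The left side of (23) thus equals $\|\Phi_2Mz\|_2^2+\lambda_q\|z\|_2^2=z^TKz=\|K^{-1/2}M^Tv\|_2^2$. ∎

### C. The Larger Mask

Put $\tilde X=\sum_i\mu_iD_i=[\,X,\ X\Phi_2^T\,]$, so that
$$\|\Phi_1\tilde X\|_F^2+\|X\Phi_2^T\|_F^2=\|\mathcal S(X)\|^2. \tag{25}$$

**Lemma 3.** *For every $q\ge0$ and every $W$,*
$$\tau_q(\tilde X)^2\le C\|\Phi_1\tilde X\|_F^2+\frac{CL}{(q+1)\ell_1}, \tag{26}$$
$$\tau_q(\tilde XW)^2\le C\|\Phi_1\tilde XW\|_F^2+\frac{C\|\tilde X\|_F^2\|W\|_F^2}{\ell_1}+\frac{CL\,\Delta}{(q+1)\ell_1}, \tag{27}$$
*where $\Delta=\sum_i\mu_i\|D_iW\|_F^2+\|W\|_F^2/\ell_1$.*

*Proof.* Draw $t=t_1(q)$ indices and put $Y=t^{-1}\sum_hD_{i_h}$, which has mean $\tilde X$. By (22),
$$\mathbb E\|Y-\tilde X\|_F^2\le3/t,\qquad\mathbb E\|\Phi_1Y\|_F^2\le\|\Phi_1\tilde X\|_F^2+6/t.$$
Lemma 1(a), with (14) and (21), now gives (26).

Similarly, $\mathbb E\|Y\|_F^2\le\|\tilde X\|_F^2+3/t$ and $\mathbb E\|(Y-\tilde X)W\|_F^2\le\Delta/t$. By Lemma 1(c) for the $D_i$,
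$$\mathbb E\|\Phi_1YW\|_F^2\le\|\Phi_1\tilde XW\|_F^2+\frac1t\sum_i\mu_i\|\Phi_1D_iW\|_F^2\le\|\Phi_1\tilde XW\|_F^2+\frac{C\Delta}t.$$
Apply Lemma 1(b) to $Y$ and $W$, use (14) and (21), and take expectations to obtain (27). ∎

### D. A Bound for Each Singular Value

Put $\alpha_q=\sigma_{q+1}(\Phi_1\tilde X)$ and $\beta_q=\sigma_{q+1}(X\Phi_2^T)$. We claim that, for every $q\ge0$,
$$\sigma_{6q+1}(X)^2\le C\Big(\alpha_q^2+\beta_q^2+\frac{\|\tilde X\|_F^2}{\ell_1}+\frac{L\lambda_q}{(q+1)\ell_1}\Big). \tag{28}$$

Assume that the left side is positive, and take $\mathcal V$ and $J$ from Lemma 2. In the span of the leading $6q+1$ right singular vectors of $X$, impose the conditions
$$v\in\mathcal V,\qquad[\Phi_1\tilde X]_q\begin{pmatrix}v\\-Jv\end{pmatrix}=0,\qquad[X\Phi_2^T]_q\,Jv=0.$$
These are at most $4q$ linear conditions. Hence there is a matrix $V$ with $2q+1$ orthonormal columns in that span, each satisfying them. Put
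$$W=\begin{pmatrix}V\\-JV\end{pmatrix},\qquad\text{so that}\qquad D_iW=\Psi_i(V-\Phi_2^TJV),\qquad\tilde XW=XV-X\Phi_2^TJV.$$
By (23), and because $1/\ell_1\le1/\ell_2\le\lambda_q$,
$$\|W\|_F^2\le C(q+1),\qquad\Delta\le C(q+1)\lambda_q.$$
The last two conditions on $v$ give
$$\|\Phi_1\tilde XW\|_F^2\le C(q+1)\alpha_q^2,\qquad\|XV-\tilde XW\|_F^2\le C(q+1)\beta_q^2.$$

All $2q+1$ singular values of $XV$ are at least $\sigma_{6q+1}(X)$. Thus, by (14),
$$(q+1)\,\sigma_{6q+1}(X)^2\le\tau_q(XV)^2\le2\tau_q(\tilde XW)^2+C(q+1)\beta_q^2.$$
Inserting (27) and dividing by $q+1$ proves (28).

### E. Summation

Let $1\le Q\le\ell_2$ be an integer. Since $\ell_2\le k\le N$,
$$\sum_{q<Q}\frac{\lambda_q}{q+1}\le\frac{1+\log Q+2L}{\ell_2}\le\frac{CL}{\ell_2}.$$
By (25), $\sum_q(\alpha_q^2+\beta_q^2)=\|\mathcal S(X)\|^2$ and $\|\tilde X\|_F^2\le\|X\|_F^2+\|\mathcal S(X)\|^2$. Summing (28) therefore gives
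$$\sum_{j\le6Q}\sigma_j(X)^2\le6\sum_{q<Q}\sigma_{6q+1}(X)^2\le C_2\Big(\|\mathcal S(X)\|^2+\frac{L^2}{\ell_1\ell_2}+\frac Q{\ell_1}\|X\|_F^2\Big), \tag{29}$$
where $C_2\ge1$ does not depend on $Q$.

Choose $Q=\lfloor\ell_2/(2C_2)\rfloor$, which is at least one when $C_0$ is large enough. The term containing $\|X\|_F^2$ in (29) is then at most $\frac12\|X\|_F^2$. Since $X$ is a submatrix of $\tilde X$, inequality (26) bounds the remaining singular values:
$$\sum_{j>6Q}\sigma_j(X)^2\le\tau_{6Q}(\tilde X)^2\le C\|\mathcal S(X)\|^2+\frac{CL}{\ell_1\ell_2}.$$
Adding this to (29) and subtracting $\frac12\|X\|_F^2$ proves (20). The event does not depend on $\mu$, and $\ell_a\ge k_a/3$, so (9) holds for all $x$. ∎
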